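# A Short Proof of the Runtime Bound for Geometric Semantic Genetic Programming with Fixed Block Mutation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric Semantic Genetic Programming (GSGP) evolves programs with operators whose effect on the outputs is known in advance. Moraglio, Mambrini and Manzoni showed that a GSGP hill-climber with Fixed Block Mutation, given a suitable number of blocks, fits a uniformly sampled polynomial-size training set of *any* Boolean function in polynomial time with high probability. We prove this with one observation about selection and one union bound: with $b$ blocks and $\tau$ uniformly sampled examples, $\lceil 2b\ln(2b)\rceil$ generations suffice with probability at least $1-\tau^2/(2b)$. The proof uses no reduction to another algorithm, no earlier runtime result and no approximation. For independently sampled examples, a few more lines turn their estimate $e^{-\tau^2/(2b)}$ of the success probability into a lower bound valid for all $b$ and $\tau$.

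## 1. INTRODUCTION

Genetic Programming (GP) looks for a program that reproduces a given set of input-output examples. A small edit to a program can alter its outputs in a complicated way, and this makes the search hard to analyse. Runtime results have therefore mostly concerned particular problems. Durrett et al. [5] treat two structural problems, Mambrini & Oliveto [9] treat conjunctions and parity, and Dang et al. [2] study these two functions for Cartesian GP.

Geometric Semantic Genetic Programming, due to Moraglio, Krawiec and Johnson [10], builds its operators so that they act in a prescribed way on the outputs. Moraglio, Mambrini and Manzoni [11] used this to obtain a result for all Boolean functions of $n$ variables at once. Their Fixed Block Mutation (FBM) uses $v$ variables to cut the truth table into $b=2^v$ blocks, and overwrites one block at a time. Their main theorem [11, Theorem 4] says that a hill-climber with this mutation fits $\tau=n^c$ uniformly sampled examples in polynomial time with high probability, when $v=(2c+\epsilon)\log_2 n$ for constants $c,\epsilon>0$. It is deduced from a quantitative statement [11, Theorem 3], which gives runtime $O(b\log b)$ with probability approximately $e^{-\tau^2/(2b)}$ for $b\gg\tau$.

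Mambrini et al. [8] went on to analyse GSGP for classification trees, and Lissovoi & Oliveto [7] survey this line of work. Corus & Oliveto [1] show that FBM can generalise poorly to unseen inputs. Like [11], the present paper is only about fitting the training set.

The proof in [11], which is the simplest we know of, has four steps:

1. It writes the probability that all examples lie in distinct blocks as a product.
2. It approximates the product by an exponential, and later the exponential by a linear term.
3. It identifies the search with a slowed-down Randomised Local Search (RLS) on a OneMax problem with neutral bits.
4. It invokes a runtime bound for RLS on that problem, whose derivation is left to the reader.

We replace all four steps by a list of the ways in which a run can fail: two examples share a block, or the mutation that sets some example right is never drawn. The probabilities of these events add up to at most $\tau^2/(2b)$, and the theorem follows. There is no need to follow the fitness over time.

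The ingredients are classical. The idea of separating the examples by blocks comes from [11]. Bounding collisions pair by pair is standard in hashing [6]. Viewing a hill-climber as a coupon collector, and bounding the collection time coupon by coupon, is standard in runtime analysis; see Doerr [3, Section 9] and Doerr & Doerr [4]. Our contribution is to combine these directly on GSGP, which shortens the proof and replaces its approximations by inequalities. No result from these works is assumed.

Section 2 defines the algorithm. Section 3 proves the main theorem, then the quantitative statement, and then shows that the condition on $v$ cannot be relaxed. Section 4 concludes.

## 2. GEOMETRIC SEMANTIC GENETIC PROGRAMMING

### 2.1 Problem and Search Algorithm

A *Boolean problem* is a function $P:\{0,1\}^n\to\{0,1\}$. A *training set* $T$ consists of $\tau\ge1$ inputs $x_1,\dots,x_\tau$, called *examples*, together with their target outputs $P(x_i)$. It is drawn before the search begins. As in the analysis of [11], the examples are independent and uniform on $\{0,1\}^n$. Theorems 1 and 2 also hold for uniform sampling without replacement.

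A function $h$ is *right* on an example $x$ if $h(x)=P(x)$, and *wrong* otherwise. Its *error* is the number of examples on which it is wrong. It *fits* $T$ if its error is zero.

The algorithm keeps one function, starting from an arbitrary $h_0$. In generation $t$ it mutates $h_{t-1}$, and takes as $h_t$ whichever of parent and offspring has the smaller error. Ties may be broken in any way. The *runtime* is the least $t$ for which $h_t$ fits $T$.

### 2.2 Fixed Block Mutation

DEFINITION 1. ***Fixed Block Mutation (FBM)*** [11]***:*** *A set of $v<n$ variables is chosen once, independently of $T$. To mutate $h$, draw a uniformly random minterm $M$ of these variables, i.e., a conjunction with one literal for each of them. Return $h\vee M$ or $h\wedge\overline M$, each with probability $1/2$.*

The $b=2^v$ minterms divide $\{0,1\}^n$ into $b$ *blocks* of equal size. A mutation is thus a pair $(B,y)$: it sets the output to $y\in\{0,1\}$ on the block $B$ and changes nothing else. Each generation draws one of these $2b$ pairs uniformly, independently of $T$ and of the past.

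DEFINITION 2. ***Repairs and conflicts:*** *The* repair *of an example $x$ is the mutation $(B,P(x))$, where $B$ is the block containing $x$. Two examples* conflict *if they lie in the same block and have different target outputs. A training set with no such pair is* conflict-free.

EXAMPLE 1. *Take the 3-parity problem with fixed variables $X_1,X_2$. The following training set is conflict-free.*

| $X_1$ | $X_2$ | $X_3$ | Target | Repair applied to $h$ |
|---|---|---|---|---|
| 0 | 0 | 0 | 0 | $h\wedge\neg(\overline{X_1}\wedge\overline{X_2})$ |
| 1 | 0 | 0 | 1 | $h\vee(X_1\wedge\overline{X_2})$ |
| 1 | 1 | 1 | 1 | $h\vee(X_1\wedge X_2)$ |

*The further example $101$, whose target is $0$, would conflict with $100$.*

## 3. RUNTIME ANALYSIS OF FIXED BLOCK MUTATION

### 3.1 Polynomial Runtime with High Probability

THEOREM 1. *For any Boolean problem, any set of $v$ fixed variables and any initial function, GSGP with FBM fits a uniformly sampled training set of size $\tau$ within $t=\lceil 2b\ln(2b)\rceil$ generations with probability at least $1-\tau^2/(2b)$, where $b=2^v$.*

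PROOF. If $T$ is conflict-free, a mutation makes the examples in its block either all right or all wrong. So a mutation that corrects an example lowers the error and is accepted, and one that spoils an example raises the error and is rejected. Hence:

> $(*)$ If $T$ is conflict-free, then once the repair of an example has been drawn, that example is right and stays right.

Therefore $h_t$ fits $T$ unless two examples share a block, or the repair of some example is missing from the first $t$ mutations. A given pair of examples shares a block with probability at most $1/b$. A given example's repair is missing with probability $(1-\frac1{2b})^t\le e^{-t/(2b)}\le\frac1{2b}$. By the union bound, the probability of failure is at most

$$\binom{\tau}{2}\frac1b+\frac{\tau}{2b}=\frac{\tau^2}{2b}.\qquad\square$$

The sampling enters only through the probability that a pair shares a block. This is $1/b$ with replacement and $(2^{n-v}-1)/(2^n-1)\le 1/b$ without.

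The main theorem of [11] is the case in which $\tau$ and $b$ are polynomial in $n$.

THEOREM 2. *Let $\tau=n^c$ for a constant $c>0$, and let $v=O(\log n)$ satisfy $v>2c\log_2 n$. Write $v=(2c+\epsilon)\log_2 n$. On any Boolean problem, GSGP with FBM fits a uniformly sampled training set of size $\tau$ within $O(n^{2c+\epsilon}\log n)$ generations with probability at least $1-\frac12n^{-\epsilon}$. These generations take polynomial time if the initial expression has polynomial size. The probability tends to $1$ for constant $\epsilon$, and more generally whenever $v-2c\log_2 n\to\infty$.*

PROOF. Apply Theorem 1 with $b=n^{2c+\epsilon}$, which is polynomially bounded because $v=O(\log n)$. We have $\tau^2/b=n^{-\epsilon}=2^{-(v-2c\log_2 n)}$. Each generation adds at most one minterm to the expression, so all expressions have polynomial size and can be evaluated on $T$ in polynomial time. $\square$

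This completes the proof of the main theorem. The value $1-\frac12n^{-\epsilon}$ is the one reached by approximation in [11].

### 3.2 Success Probability for Any Number of Blocks

Theorem 1 is informative only when $b>\tau^2/2$, whereas [11, Theorem 3] is stated for $b\gg\tau$. That theorem concerns the probability, over the training set, that the optimum is reachable, and the expected runtime when it is. Its estimate $e^{-\tau^2/(2b)}$ is computed for a sufficient condition, so it serves as an approximate lower bound. We now prove it as an inequality, with no assumption relating $b$ and $\tau$.

THEOREM 3. *For any Boolean problem and any set of $v$ fixed variables, a training set of $\tau$ independent uniform examples is conflict-free with probability at least*

$$2^{-\tau^2/(2b)}\ \ge\ e^{-\tau^2/(2b)}.$$

*On every conflict-free training set and from any initial function, the expected runtime of GSGP with FBM is at most $\lceil 2b\ln m\rceil+2b=O(b\log b)$, where $m=\min(\tau,b)$.*

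PROOF. Let $C$ be the number of pairs of examples that share a block, so that $E[C]=\binom\tau2/b$. Condition on the block of every example. The examples are then independent and uniform within their blocks. Suppose a block holds $k\ge1$ examples, and $P=1$ on a fraction $q$ of it. By convexity, their targets all agree with probability

$$q^k+(1-q)^k\ \ge\ 2^{1-k}\ \ge\ 2^{-\binom k2}.$$

Multiplying over the occupied blocks, $T$ is conflict-free with conditional probability at least $2^{-C}$. By Jensen's inequality, $E[2^{-C}]\ge2^{-E[C]}\ge2^{-\tau^2/(2b)}$.

Now fix a conflict-free $T$, and let $R$ be the runtime. There are at most $m$ distinct repairs, so $(*)$ gives $\Pr(R>t)\le m(1-\frac1{2b})^t$. This bound is at most $1$ at $t_0=\lceil 2b\ln m\rceil$, and therefore

$$E[R]=\sum_{t\ge0}\Pr(R>t)\le t_0+\sum_{s\ge0}\Big(1-\frac1{2b}\Big)^s=t_0+2b.\qquad\square$$

### 3.3 Limits of the Bounds

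Two details of [11] could make its result look stronger than Theorem 2. First, its statement asks only for $v>2c\log_2 n$, although its proof takes $b=n^{2c+\epsilon}$ with $n^{-\epsilon}\to0$. Second, that proof ends with the runtime $O(n^{2c}\log n)$, without the $\epsilon$. The next proposition, which the proofs above do not use, shows that neither stronger reading is true.

PROPOSITION 1. *Consider GSGP with FBM on the parity problem, with a constant initial function and $\tau\ge2$ independent uniform examples. Let $\mu=\tau(\tau-1)/(4b)$. Then (i) with probability at least $\mu/(1+\mu)$ the training set is never fitted, and (ii) it is fitted within $t$ generations with probability at most $2^{-\tau}+t/(2b)$.*

PROOF. (i) Every $h_t$ is constant on each block, so a single conflict prevents success. Since $v<n$, parity is balanced on each block. Thus, given one example, each other example conflicts with it independently with probability $1/(2b)$. It follows that the events "$x_i$ and $x_j$ conflict", for $i<j$, are pairwise independent. The number $Z$ of conflicts therefore has $E[Z]=\mu$ and $E[Z^2]\le\mu+\mu^2$. The Cauchy–Schwarz inequality gives $\Pr(Z>0)\ge E[Z]^2/E[Z^2]\ge\mu/(1+\mu)$.

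(ii) The initial function fits $T$ with probability $2^{-\tau}$. Otherwise, take the first example on which it is wrong. Only its repair can correct it, and that repair is among the first $t$ mutations with probability at most $t/(2b)$. $\square$

Let $\tau=n^c$. By (i), success with probability tending to $1$ on every problem and from every initial function requires $b/\tau^2\to\infty$. This is exactly the condition $v-2c\log_2 n\to\infty$ of Theorem 2. For instance, the least integer $v>2c\log_2 n$ gives $b\le2\tau^2$, and hence failure probability at least $1/9-o(1)$ on parity from a constant initial function.

By (ii), $o(b)$ generations do not suffice in general. For constant $\epsilon>0$, the exponent $2c+\epsilon$ in Theorem 2 therefore cannot be lowered. The claim in [11] that the runtime is polynomial is unaffected.

## 4. SUMMARY AND FUTURE WORK

On a conflict-free training set, GSGP with FBM has finished as soon as it has drawn the repair of every example. One union bound then shows that $\lceil2b\ln(2b)\rceil$ generations fit $\tau$ uniformly sampled examples of any Boolean function with probability at least $1-\tau^2/(2b)$. This gives the main theorem of [11]. For independent examples, Jensen's inequality extends the analysis to any number of blocks.

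The argument relies on the blocks being fixed. For the other block mutations of [11], the partition changes between generations, and an accepted mutation may spoil one example while correcting others. It would be interesting to find a substitute for $(*)$ that gives an equally short analysis of those operators on random training sets.
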